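\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\SS{\mathbb{S}}
\def\TT{\mathbb{T}}
\def\PP{\mathbb{P}}
\def\YY{\mathbb{Y}}
\def\cH{\mathcal{H}}
\def\cE{\mathcal{E}}
\def\Hol{\mathrm{Hol}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Necessary and Sufficient Conditions for Sharp Approximation\\ on the Sphere by Linearized Analytic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks $f_n(\eta)=\sum_{j=1}^na_j\sigma(\theta_j\cdot\eta)$ on $\SS^d$ with an analytic activation $\sigma$ and fixed directions $\theta_j$. For quasi-uniform directions and a two-sided decay law for the ultraspherical coefficients of $\sigma$, Li, Mao and Xu proved that spectrally compatible targets admit approximants with
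\[
\|f-f_n\|_{\cH^s}\lesssim n^{-\frac{r-s}{d}}\|f\|_{\cH^r},\qquad
\Big(n\sum_{j=1}^na_j^2\Big)^{\frac12}\le e^{Cn^{1/d}}\|f\|_{2}.
\]
We replace both hypotheses by conditions that are necessary and sufficient whenever the spectrum of $\sigma$ has positive lower density. The estimates hold if and only if the nonzero ultraspherical coefficients decay at most exponentially and the spherical Vandermonde matrix of degree $Cn^{1/d}$ has at least $cn$ singular values above $e^{-Cn^{1/d}}$, for some $c,C>0$.

This follows from upper and lower bounds valid for every finite set of directions. In particular, any $n$ directions with separation $q$ give the error $(1+nq^{d-1})^{-(r-s)}$, which is sharp for all $n$ and $q$. Optimal directions can be chosen in any cap, and even in a fixed set of Hausdorff dimension zero. The condition on $\sigma$ holds for $\tanh(wt+b)$, with no parity restriction on the target, for all $b$ outside a set of dimension zero, and fails for a dense $G_\delta$ set of $b$. We also prove that approximation of analytic targets saturates, which answers a question of Li, Mao and Xu.
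\end{abstract}

\section{Introduction}

A shallow neural network is a linear combination of ridge functions. Once its inner parameters are fixed, fitting the network is a linear problem, and the accuracy is decided by two choices made in advance: the activation and the parameters. It is natural to ask exactly which choices give the best possible order of approximation.

On the unit sphere $\SS^d\subset\RR^{d+1}$, the networks with activation $\sigma$ and $n$ neurons form the class
\[
\Sigma_n^\sigma(\SS^d)=\Big\{\eta\mapsto\sum_{j=1}^na_j\sigma(\theta_j\cdot\eta):\ \theta_j\in\SS^d,\ a_j\in\RR\Big\}.
\]
A network is called linearized if the set of directions $\Theta=\{\theta_j\}_{j=1}^n$ does not depend on the target. We then write
\begin{equation}
S_\Theta a=\sum_{j=1}^na_j\sigma(\theta_j\cdot\circ),\qquad \|a\|_*=\Big(n\sum_{j=1}^na_j^2\Big)^{\frac12},\qquad a\in\RR^n.
\end{equation}

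Networks with suitable smooth activations have long been known to approximate functions of Sobolev smoothness $r$ at the order $n^{-r/d}$ \cite{Mhaskar,Pinkus}. On the sphere, Mhaskar, Narcowich and Ward \cite{MNW} reached this order with fixed directions of mesh norm $O(n^{-1/d})$, using quadrature at scattered points. For ReLU$^k$ and quasi-uniform directions, estimates in Sobolev norms with control of $\|a\|_*$ were proved in \cite{LiuMaoXu}, and inverse theorems in \cite{LMSX}.

Our starting point is the main approximation theorem of Li, Mao and Xu \cite[Theorem~3]{LMX}. Suppose that $\Theta$ is quasi-uniform, and that the nonzero ultraspherical coefficients of $\sigma$ satisfy
\begin{equation}\label{eq:twosided}
|\widehat\sigma(m)|\simeq (m+1)^\alpha\rho^{-m}
\end{equation}
for some $\alpha\in\RR$ and $\rho>1$. Then for $0\le s\le r$ and every $f\in\cH^r(\SS^d)$ whose spectrum lies in that of $\sigma$, there is $a\in\RR^n$ with
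\begin{equation}\label{eq:goal}
\|f-S_\Theta a\|_{\cH^s}\lesssim n^{-\frac{r-s}{d}}\|f\|_{\cH^r},\qquad \|a\|_*\le e^{Cn^{1/d}}\|f\|_2.
\end{equation}
They verify \eqref{eq:twosided} for $\tanh$ and several other activations. They also obtain an exponential rate for analytic targets, and leave open whether that rate saturates.

Both hypotheses are restrictive. The quadrature behind \eqref{eq:goal} needs a direction in every cap of radius $Cn^{-1/d}$. Condition \eqref{eq:twosided} is lost, as we shall see, when a typical bias is inserted into $\tanh$, while without a bias only odd targets can be approximated.

Our main contribution is to determine exactly when \eqref{eq:goal} holds. Let $R_\Theta(T)$ be the number of singular values not smaller than $e^{-T}$ of the matrix that evaluates the spherical harmonics of degree at most $T$ on $\Theta$. Suppose that the nonzero $\widehat\sigma(m)$ occupy a positive proportion of the degrees and decay at most exponentially. Theorem~\ref{thm:bounds} shows that, for \emph{every} $\Theta$ and $T\ge\max\{1,\log n\}$, the worst-case $\cH^s$ error on the unit ball of compatible targets in $\cH^r$, subject to $\|a\|_*\le e^{CT}$, satisfies
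\begin{equation}\label{eq:introbounds}
R_\Theta(C'T)^{-\frac{r-s}{d}}\ \lesssim\ \text{error}\ \lesssim\ \Big(1+\frac{R_\Theta(T)}{T^{d-1}}\Big)^{-(r-s)}.
\end{equation}
Each side is attained by some configurations. The two sides meet at the scale of \eqref{eq:goal}, and Theorem~\ref{thm:iff} concludes that \eqref{eq:goal} holds if and only if $R_\Theta(Cn^{1/d})\gtrsim n$ for some $C$. It also shows that the exponential lower bound on the coefficients of $\sigma$ is necessary. Thus it is enough that a fixed fraction of the point evaluations be linearly independent with an exponentially small margin. No covering property is needed.

Corollaries~\ref{cor:sep} and \ref{cor:thin} give the sharp error in terms of separation alone and describe the compact sets that contain optimal directions. Theorem~\ref{thm:bias} treats $\tanh$ with a bias. Theorem~\ref{thm:sat} proves saturation on the analytic scale, even for networks with free directions.

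The closest results are \cite{LMX} and \cite{MNW}. For quasi-uniform directions, the sufficiency of an exponential lower bound on $|\widehat\sigma(m)|$ is already within reach of their method, by using a quadrature of much higher degree than the target polynomial. What is new here is the treatment of arbitrary directions, together with the converse statements. On Euclidean domains, sharp Sobolev rates with analytic activations are known for particular product-type parameter sets \cite{LMXdomain,FuWang} and, up to logarithms, for random parameters \cite{FuWang}. These are sufficient conditions on the parameters.

In place of quadrature we use a sampling inequality for analytic functions, Lemma~\ref{lem:sampling}. Its proof bounds the dimension of a space of holomorphic functions by the area of a complex hypersurface, and it draws on several known ideas. The use of norming sets and duality on the sphere goes back to \cite{JSW}. Schwarz lemmas based on the area of the zero set, in particular for separated zeros, are classical in transcendence theory; see \cite{BL} and \cite[Chapter~7]{Waldschmidt}. For polynomials, the role of the quantity $nq^{d-1}$ is visible in Yomdin's discrete Remez inequality \cite{Yomdin}. Counting dimensions by a mean value inequality and a trace is an argument of P.~Li \cite{Li}. Josefson's theorem \cite{Josefson} is a qualitative precedent for testing the smallness of analytic functions with polynomials.

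Section~\ref{sec:prelim} fixes the notation and introduces the numerical rank $R_\Theta(T)$. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge1$, $\NN_0=\{0,1,2,\dots\}$, and $\sigma$ is a real-valued function analytic in a neighborhood of $[-1,1]$. The notation $A\lesssim B$ means $A\le CB$, and $A\simeq B$ means $A\lesssim B\lesssim A$. Unless stated otherwise, constants may depend on $d$, $\sigma$ and the smoothness parameters, but not on $n$, $\Theta$, $T$, $q$ or the target. The Euclidean norm is $|\cdot|$. Note that $|a|\le\sum_j|a_j|\le\|a\|_*$.

\subsection{Spherical harmonics and the spectrum of the activation}

We refer to \cite{DaiXu} for the facts recalled here. The sphere carries its normalized surface measure, with inner product $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_2$, $\|\cdot\|_\infty$. Let $\YY_m$ be the space of real spherical harmonics of degree $m$, with orthonormal basis $\{Y_{m,\ell}\}_{\ell=1}^{N(m)}$ and orthogonal projection $\Pi_m$. For real $L\ge0$ put $\PP_L=\bigoplus_{m\le L}\YY_m$. Then $N(m)\simeq(m+1)^{d-1}$ and $\dim\PP_L\simeq(L+1)^d$. The ultraspherical polynomials are normalized by
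\[
p_m(\theta\cdot\eta)=\sum_{\ell=1}^{N(m)}Y_{m,\ell}(\theta)Y_{m,\ell}(\eta),\qquad p_m(1)=N(m).
\]
In particular $\|Y\|_\infty\le N(m)^{1/2}\|Y\|_2$ for $Y\in\YY_m$. For $r\ge0$ and $\rho>1$, the Hilbert spaces $\cH^r$ and $\Hol_\rho$ are defined by the norms
\[
\|f\|_{\cH^r}^2=\sum_{m=0}^\infty(m+1)^{2r}\|\Pi_mf\|_2^2,\qquad
\|f\|_{\Hol_\rho}^2=\sum_{m=0}^\infty\rho^{2m}\|\Pi_mf\|_2^2,
\]
which are equivalent to those of \cite{LMX}.

Write $\sigma=\sum_m\widehat\sigma(m)p_m$. For $\theta\in\SS^d$ and $Y\in\YY_m$,
\begin{equation}\label{eq:FH}
\langle\sigma(\theta\cdot\circ),Y\rangle=\widehat\sigma(m)Y(\theta),\qquad
\|\Pi_m\sigma(\theta\cdot\circ)\|_2=|\widehat\sigma(m)|N(m)^{\frac12}.
\end{equation}
Polynomials approximate $\sigma$ at a geometric rate, so we can fix $\rho_1\in(1,e]$ with
\begin{equation}\label{eq:upperdecay}
|\widehat\sigma(m)|\lesssim\rho_1^{-2m}.
\end{equation}
In particular, every neuron belongs to $\Hol_{\rho_1}$.

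Let $E_\sigma=\{m:\widehat\sigma(m)\ne0\}$. As in \cite{LMX}, a function $f\in\cH^0$ is \emph{spectrally compatible} if $\Pi_mf=0$ for all $m\notin E_\sigma$. By \eqref{eq:FH}, no other function is a limit of networks. Let $\cH^r_\sigma$ and $\PP_L^\sigma$ be the subspaces of compatible functions in $\cH^r$ and $\PP_L$. For $0<M\le\infty$, the worst-case error with coefficient budget $M$ is
\[
\cE_{r,s}(\Theta,M)=\sup_{f\in\cH_\sigma^r,\ \|f\|_{\cH^r}\le1}\ \inf_{\|a\|_*\le M}\|f-S_\Theta a\|_{\cH^s}.
\]
The condition that replaces \eqref{eq:twosided} is
\begin{equation}\label{eq:A}\tag{A}
\text{there is $\beta>0$ such that}\quad|\widehat\sigma(m)|\ge e^{-\beta(m+1)}\quad\text{for all }m\in E_\sigma.
\end{equation}
For the lower bounds, the class of compatible targets must not be too small.

\begin{assumption}[Positive density]\label{ass:dens}
$\displaystyle\liminf_{L\to\infty}L^{-1}\#(E_\sigma\cap[0,L])>0$.
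\end{assumption}

This holds if $E_\sigma$ contains all even or all odd degrees, as it does for every concrete activation in \cite{LMX}. It gives $\dim\PP_L^\sigma\gtrsim L^d$ for large $L$. Consequently,
\begin{equation}\label{eq:count}
\text{for every $R\ge1$ there is $L$ with}\quad\dim\PP_L^\sigma>R\quad\text{and}\quad L+1\lesssim R^{1/d}.
\end{equation}

\subsection{Scattered points and numerical rank}

Let $\Theta=\{\theta_j\}_{j=1}^n$ be any set of $n\ge1$ distinct points of $\SS^d$.

\begin{definition}[Numerical rank]
For $T\ge1$, let $V_T(\Theta)$ be the $n\times\dim\PP_T$ matrix with entries $Y_{m,\ell}(\theta_j)$, $m\le T$. We denote by $R_\Theta(T)$ the number of its singular values that are at least $e^{-T}$.
\end{definition}

By the min--max principle, $R_\Theta(T)$ is the largest dimension of a subspace $W\subset\PP_T$ such that
\begin{equation}\label{eq:W}
\|P\|_2\le e^T\Big(\sum_{j=1}^nP(\theta_j)^2\Big)^{\frac12},\qquad P\in W.
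\end{equation}
Hence $R_\Theta(T)$ is nondecreasing in $T$ and in $\Theta$, and
\begin{equation}\label{eq:ranktrivial}
1\le R_\Theta(T)\le n,\qquad R_\Theta(T)\lesssim T^d.
\end{equation}
We call $\Theta$ \emph{$q$-separated} if its points have mutual geodesic distances at least $q$. Quasi-uniform sets are $q$-separated with $q\simeq n^{-1/d}$.

\begin{lemma}\label{lem:seprank}
There is a constant $C_d$ such that, if $0<q\le1$, $\Theta$ is $q$-separated and $T\ge C_d/q$, then $T\ge\max\{1,\log n\}$ and $R_\Theta(T)=n$.
\end{lemma}

\begin{proof}
For $k\in\NN$, the Jackson kernel $\mathcal K(\cos\phi)=\big(\frac{\sin(k\phi/2)}{k\sin(\phi/2)}\big)^{2d}$ is a polynomial of degree less than $dk$ in $\cos\phi$. It satisfies $\mathcal K(1)=1$ and $0\le\mathcal K(\cos\phi)\le\min\{1,(\pi/(k\phi))^{2d}\}$ for $0<\phi\le\pi$. A cap of radius $2^{i+1}q$ contains $O(2^{id})$ points of $\Theta$. The off-diagonal row sums of the symmetric matrix $B=(\mathcal K(\theta_i\cdot\theta_j))_{i,j}$ are therefore $O((kq)^{-2d})$, and are at most $\frac12$ for a suitable $k\simeq1/q$. Then $|Bb|\ge\frac12|b|$ for $b\in\RR^n$. So the polynomials $P=\sum_jb_j\mathcal K(\theta_j\cdot\circ)$ form an $n$-dimensional space on which
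\[
\|P\|_2\le\sqrt n\,|b|\le2\sqrt n\,|Bb|=2\sqrt n\Big(\sum_jP(\theta_j)^2\Big)^{\frac12}.
\]
Since $n\lesssim q^{-d}$, both claims follow for large $C_d$.
\end{proof}

We also use Fekete points. Let $W$ be an $R$-dimensional space of spherical polynomials, none of which vanishes identically on the compact set $K\subset\SS^d$ except $0$. Maximize the modulus of the interpolation determinant over $K^R$. By Cramer's rule, this gives points $\xi_1,\dots,\xi_R\in K$ and a basis $u_1,\dots,u_R$ of $W$ with
\begin{equation}\label{eq:fekete}
u_i(\xi_j)=\delta_{ij},\qquad\max_K|u_i|\le1.
\end{equation}

\section{Main Results}\label{sec:main}

Section~\ref{sub:rates} contains the bounds for arbitrary directions and the characterization of \eqref{eq:goal}. Section~\ref{sub:geom} applies them to concrete geometries. Section~\ref{sub:act} concerns biased activations and analytic targets.

\subsection{Approximation rates for arbitrary directions}\label{sub:rates}

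\begin{theorem}\label{thm:bounds}
Let $\Theta\subset\SS^d$ be any set of $n$ points, let $T\ge\max\{1,\log n\}$, and put
\[
\Lambda=\frac{R_\Theta(T)}{T^{d-1}}.
\]
\begin{enumerate}
\item Suppose that \eqref{eq:A} holds. Then there is a linear map $\cH^0_\sigma\ni f\mapsto a\in\RR^n$ with
\begin{equation}\label{eq:coef}
\|a\|_*\le e^{C_1T}\|f\|_2
\end{equation}
such that, for all $0\le s\le r$ and $\rho_0>1$,
\begin{align}
\|f-S_\Theta a\|_{\cH^s}&\lesssim(1+\Lambda)^{-(r-s)}\|f\|_{\cH^r},\label{eq:sob}\\
\|f-S_\Theta a\|_{\cH^s}&\lesssim e^{-c_1\Lambda}\|f\|_{\Hol_{\rho_0}}.\label{eq:ana}
\end{align}
Here $C_1=C_1(d,\sigma)$ and $c_1=c_1(d,\sigma,\rho_0)>0$.
\item Suppose that Assumption~\ref{ass:dens} holds and $0\le s\le r$. Then, with $C_2=C_2(d,\sigma,r,s)\ge1$,
\begin{equation}\label{eq:lower}
\cE_{r,s}(\Theta,e^T)\gtrsim R_\Theta(C_2T)^{-\frac{r-s}{d}}.
\end{equation}
\end{enumerate}
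No constant depends on $n$, $\Theta$, $T$ or $f$.
\end{theorem}

For quasi-uniform $\Theta$, Lemma~\ref{lem:seprank} allows $T\simeq\Lambda\simeq n^{1/d}$. The first part therefore contains \cite[Theorem~3]{LMX}. The second part and \eqref{eq:ranktrivial} give $\cE_{r,s}(\Theta,e^T)\gtrsim T^{-(r-s)}$. So for $s<r$, no choice of directions can reduce the coefficient bound in \eqref{eq:goal} to $e^{o(n^{1/d})}$. Together, the two parts lead to the characterization.

\begin{theorem}\label{thm:iff}
Let $\sigma$ satisfy Assumption~\ref{ass:dens}, and for each $n\in\NN$ let $\Theta_n\subset\SS^d$ be a set of $n$ points. The following statements are equivalent. Each is asserted for all $n$, with some positive constants independent of $n$.
\begin{enumerate}
\item[(a)] For some pair $0\le s<r$,
\[
\cE_{r,s}\big(\Theta_n,e^{Cn^{1/d}}\big)\lesssim n^{-\frac{r-s}{d}}.
\]
\item[(b)] There are linear maps $\cH^0_\sigma\ni f\mapsto a\in\RR^n$ that satisfy \eqref{eq:goal} with $\Theta=\Theta_n$ for all $0\le s\le r$, and such that for all $s\ge0$ and $\rho_0>1$,
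\[
\|f-S_{\Theta_n}a\|_{\cH^s}\lesssim e^{-c(\rho_0)n^{1/d}}\|f\|_{\Hol_{\rho_0}}.
\]
\item[(c)] Condition \eqref{eq:A} holds, and $R_{\Theta_n}(Cn^{1/d})\ge cn$.
\item[(d)] Condition \eqref{eq:A} holds, and $\|P\|_2\le e^{Cn^{1/d}}\max_{\Theta_n}|P|$ for all $P\in\PP_{cn^{1/d}}$.
\end{enumerate}
\end{theorem}

We call $(\Theta_n)$ \emph{admissible} if it satisfies the rank condition in (c). Admissibility does not involve $\sigma$, $r$ or $s$. Directions that give \eqref{eq:goal} for one activation in the theorem and one pair $s<r$ thus give it for every activation satisfying \eqref{eq:A} and every smoothness.

\subsection{Separated directions and thin sets}\label{sub:geom}

\begin{corollary}\label{cor:sep}
Let \eqref{eq:A} and Assumption~\ref{ass:dens} hold, and let $0\le s\le r$. Let $0<q\le1$ and $n\in\NN$ be such that $q$-separated sets of $n$ points exist. Then, with $C_3=C_3(d,\sigma)$ and uniformly for $e^{C_3/q}\le M\le\infty$,
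\begin{equation}\label{eq:sep}
\sup_{\Theta}\cE_{r,s}(\Theta,M)\simeq(1+nq^{d-1})^{-(r-s)},
\end{equation}
where the supremum runs over all such sets. Moreover, $(\Theta_n)$ is admissible if, for some $c>0$, each $\Theta_n$ has a $cn^{-1/d}$-separated subset of at least $cn$ points.
\end{corollary}

For example, all directions may lie in an arbitrarily small fixed cap. On the circle, \eqref{eq:sep} with $M=\infty$ shows that any $n$ distinct directions give the rate $n^{-(r-s)}$, with a constant independent of their position. Since tightly clustered directions violate (d), the coefficient bound cannot be dropped from statement (a) of Theorem~\ref{thm:iff}.

Separation at the scale $n^{-1/d}$ is itself far from necessary.

\begin{corollary}\label{cor:thin}
A nonempty compact set $K\subset\SS^d$ contains an admissible sequence $(\Theta_n)$ if and only if there is $B\ge1$ such that
\begin{equation}\label{eq:BW}
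\|P\|_2\le B^L\max_K|P|,\qquad P\in\PP_L,\quad L\in\NN_0.
\end{equation}
For every $d$, some compact sets of Hausdorff dimension zero have this property.
\end{corollary}

\subsection{Biased activations and saturation on the analytic scale}\label{sub:act}

The next theorem shows that the difference between \eqref{eq:A} and \eqref{eq:twosided} matters for standard activations. For Taylor coefficients of shifted activations, an exponential lower bound at almost every shift was proved in \cite[Theorem~3]{LMXdomain}.

\begin{theorem}\label{thm:bias}
Fix $w>0$ and let $\sigma_b(t)=\tanh(wt+b)$.
\begin{enumerate}
\item For all $b\in\RR$ outside a set of Hausdorff dimension zero, $E_{\sigma_b}=\NN_0$ and \eqref{eq:A} holds, while \eqref{eq:twosided} fails for all $\alpha$ and $\rho$. For these $b$, every admissible sequence gives \eqref{eq:goal} for all $f\in\cH^r$.
\item For all $b$ in a dense $G_\delta$ subset of $\RR$, condition \eqref{eq:A} fails.
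\end{enumerate}
\end{theorem}

Under \eqref{eq:twosided}, \cite[Theorem~4]{LMX} gives the error $O(\rho^{-cn^{1/d}})$ for compatible $f\in\Hol_\rho$, and the bound does not improve for smoother targets. We show that this limitation is real. It applies to each individual target, with free directions and unrestricted coefficients.

\begin{theorem}\label{thm:sat}
Let $E$ be $2\NN_0$ or $2\NN_0+1$. Suppose that $E\subset E_\sigma$ and
\[
\liminf_{m\in E,\ m\to\infty}|\widehat\sigma(m)|^{1/m}=\rho^{-1}>0.
\]
Let $f\in\Hol_{\rho_0}$ for some $\rho_0>\rho$, with $\Pi_mf\ne0$ for some $m\in E$. Then
\begin{equation}\label{eq:sat}
\liminf_{n\to\infty}\ n^{-\frac1d}\log\inf_{f_n\in\Sigma_n^\sigma(\SS^d)}\|f-f_n\|_2\ \ge\ -2(d!)^{\frac1d}\log\rho.
\end{equation}
Equality holds if $d=1$, $E_\sigma=E$, $|\widehat\sigma(m)|^{1/m}\to\rho^{-1}$ along $E$, and $f$ is a nonzero compatible polynomial.
\end{theorem}

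By \cite[Theorem~2]{LMX}, this applies to $\tanh$ with $E=2\NN_0+1$ and $\rho=\frac\pi2+\sqrt{\frac{\pi^2}{4}+1}$, and likewise to the other activations listed there.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{A sampling inequality for analytic functions}

The activation plays no role in this subsection. We first move from the sphere to the torus $\TT^d=(\RR/2\pi\mathbb Z)^d$. Spherical coordinates define a smooth surjection
\[
\Phi:\TT^d\to\SS^d,\qquad\Phi(x)=(\cos x_1,\ \sin x_1\cos x_2,\ \dots,\ \sin x_1\cdots\sin x_{d-1}\cos x_d,\ \sin x_1\cdots\sin x_d).
\]
Let $\Omega_\tau=\{z=x+iy:x\in\TT^d,\ y\in\RR^d,\ |y|<\tau\}$. If $Y\in\YY_m$, then $Y\circ\Phi$ is a trigonometric polynomial of degree at most $m$ in each variable. The maximum principle in each variable gives
\[
|Y\circ\Phi(x+iy)|\le e^{m\sqrt d|y|}N(m)^{\frac12}\|Y\|_2.
\]
Let $\rho>1$ and $\tau=\min\{1,\log\rho/(2\sqrt d)\}$. Summing over $m$ and using the Cauchy--Schwarz inequality, we see that for $F\in\Hol_\rho$ the function $F\circ\Phi$ extends holomorphically to $\Omega_\tau$, with
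\begin{equation}\label{eq:extend}
\sup_{\Omega_\tau}|F\circ\Phi|\le\sum_m\rho^{\frac m2}N(m)^{\frac12}\|\Pi_mF\|_2\le C(d,\rho)\|F\|_{\Hol_\rho}.
\end{equation}

We use two classical facts. First, let $G\not\equiv0$ be holomorphic on a domain in $\CC^d$. Then $\log|G|$ is plurisubharmonic, and $\mu_G=\Delta\log|G|$ is a positive measure supported on $\{G=0\}$. Its Lelong number is the order of vanishing of $G$ \cite[Chapter~III]{Demailly}. In particular,
\begin{equation}\label{eq:lelong}
\lim_{\varepsilon\to0}\varepsilon^{2-2d}\mu_G(B(z_0,\varepsilon))\ge c(d)>0\qquad\text{if }G(z_0)=0.
\end{equation}
Second, a sequence of nonpositive subharmonic functions on a connected open set either tends to $-\infty$ locally uniformly or has a subsequence that converges in $L^1_{\rm loc}$ \cite[Theorem~4.1.9]{Hormander}.

The next lemma is a form of the monotonicity formula of Lelong and Skoda \cite{Skoda}. We include a proof for completeness.

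\begin{lemma}\label{lem:mean}
Let $G\not\equiv0$ and $h$ be holomorphic on a domain containing the closed ball $\overline B(z_0,\delta)\subset\CC^d$, and let $G(z_0)=0$. Then
\[
|h(z_0)|^2\le C(d)\,\delta^{2-2d}\int_{\overline B(z_0,\delta)}|h|^2\,d\mu_G.
\]
\end{lemma}

\begin{proof}
Take $z_0=0$ and write $B_\varepsilon=B(0,\varepsilon)$. By \eqref{eq:lelong}, it suffices to show that for $0<\varepsilon<\delta$,
\begin{equation}\label{eq:mono}
\varepsilon^{2-2d}\int_{B_\varepsilon}|h|^2\,d\mu_G\le\delta^{2-2d}\int_{\overline B_\delta}|h|^2\,d\mu_G.
\end{equation}
This is trivial for $d=1$, so let $d\ge2$. By mollification and weak convergence of measures, it is enough to prove \eqref{eq:mono} with $\mu_G$ replaced by $\Delta u$, where $u$ is smooth and plurisubharmonic.

Let $U=(\partial_j\bar\partial_ku)_{j,k}\ge0$ and $A=(\tr U)I-U$. Then $\tr U=\frac14\Delta u$, and
\[
0\le A\le(\tr U)I,\qquad\tr A=(d-1)\tr U,\qquad\sum_k\partial_kA_{jk}=0,\qquad\sum_j\bar\partial_jA_{jk}=0.
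\]
Put $\mathcal D=\sum_{j,k}A_{jk}\partial_k\bar\partial_j$. Since $A\ge0$, we have $\mathcal D|h|^2\ge0$. Define
\[
\chi(z)=\psi(|z|^2),\qquad\psi(t)=\int_t^\infty\big(\max\{t',\varepsilon^2\}^{1-d}-\delta^{2-2d}\big)_+\,dt'.
\]
The function $\psi$ is nonnegative, convex and $C^{1,1}$, and it vanishes for $t\ge\delta^2$. Almost everywhere,
\begin{align*}
\mathcal D\chi=\psi'\tr A+\psi''\sum_{j,k}A_{jk}z_j\bar z_k
&\le\big((d-1)\psi'+|z|^2\psi''\big)\tr U\\
&=(d-1)\big(\delta^{2-2d}\mathbf 1_{B_\delta}-\varepsilon^{2-2d}\mathbf 1_{B_\varepsilon}\big)\tr U.
\end{align*}
Two integrations by parts and the divergence identities for $A$ give $\int|h|^2\mathcal D\chi=\int\chi\,\mathcal D|h|^2\ge0$. This proves \eqref{eq:mono}.
\end{proof}

The following estimate is the central step. It says that a holomorphic function must grow quickly if its real zeros control a large space of functions.

\begin{lemma}\label{lem:dim}
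Let $0<\tau\le1$ and $T\ge1$. Let $G\not\equiv0$ be a bounded holomorphic function on $\Omega_\tau$ that vanishes on a nonempty finite set $Z\subset\TT^d$. Let $\mathcal F$ be a finite-dimensional complex space of holomorphic functions on $\Omega_\tau$ such that
\begin{equation}\label{eq:control}
\sup_{\Omega_\tau}|H|\le e^T\max_Z|H|,\qquad H\in\mathcal F.
\end{equation}
Then
\[
\dim\mathcal F\le C(d,\tau)\,k\,T^{d-1},\qquad\text{where}\quad k=1+\log\frac{\sup_{\Omega_\tau}|G|}{\max_{\TT^d}|G|}.
\]
\end{lemma}

\begin{proof}
Note that $k<\infty$, since $G$ cannot vanish on all of $\TT^d$. Consider the compact set $X=\{z:G(z)=0,\ |y|\le\tau/2\}$, which contains $Z$.

\textbf{Step 1: the area of $X$.} The function $u=k^{-1}\log(|G|/\sup_{\Omega_\tau}|G|)$ is periodic, subharmonic and nonpositive on $\{|y|<\tau\}\subset\CC^d$. Its maximum on $[0,2\pi]^d$ is at least $-1$. By the compactness theorem quoted above, the family of all such functions is bounded in $L^1_{\rm loc}$. Fix a smooth function $\chi(y)\ge0$, compactly supported in $\{|y|<\tau\}$ and equal to $1$ for $|y|\le\tau/2$. Then
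\begin{equation}\label{eq:area}
\mu_G(X)\le k\int_{\Omega_\tau}u\,\Delta\chi\le C(d,\tau)\,k.
\end{equation}

\textbf{Step 2: a pointwise bound on $X$.} Put $\nu=32T/\tau^2$ and let $0\ne H\in\mathcal F$. The maximum of $|H(z)|e^{-\nu|y|^2}$ on $X$ is at least $\max_Z|H|>0$. For $|y|\ge\tau/4$, \eqref{eq:control} gives $|H(z)|e^{-\nu|y|^2}\le e^{-T}\max_Z|H|$. The maximum is therefore attained at a point $z_0=x_0+iy_0\in X$ with $|y_0|<\tau/4$.

Let $\delta=\nu^{-1/2}<\tau/4$. The ball $\overline B(z_0,\delta)$ embeds in $\Omega_{\tau/2}$. Near this ball define the holomorphic function
\[
h(z)=H(z)\exp\big(-\nu|y_0|^2+2i\nu\,y_0\cdot(z-z_0)\big).
\]
It satisfies $|h(z)|=|H(z)|e^{-\nu|y|^2}e^{\nu|y-y_0|^2}$, and the last factor is at most $e$ on the ball. Lemma~\ref{lem:mean} gives
\begin{equation}\label{eq:nikolskii}
\max_X|H|^2e^{-2\nu|y|^2}=|h(z_0)|^2\le C(d,\tau)\,T^{d-1}\int_X|H|^2e^{-2\nu|y|^2}\,d\mu_G.
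\end{equation}

\textbf{Step 3: the trace.} By \eqref{eq:nikolskii}, the last integral is the square of a Hilbert norm on $\mathcal F$. Let $\{H_i\}$ be an orthonormal basis. For fixed $z\in X$, apply \eqref{eq:nikolskii} to $H=\sum_i\overline{H_i(z)}H_i$. This gives
\[
\sum_i|H_i(z)|^2e^{-2\nu|y|^2}\le C(d,\tau)\,T^{d-1},\qquad z\in X.
\]
The integral of the left side over $X$ with respect to $\mu_G$ is $\dim\mathcal F$. The lemma now follows from \eqref{eq:area}.
\end{proof}

\begin{lemma}[Sampling inequality]\label{lem:sampling}
For every $\rho>1$ there are $c_0,C_0>0$, depending only on $d$ and $\rho$, such that for all $\Theta$, $T$ and $\Lambda$ as in Theorem~\ref{thm:bounds},
\begin{equation}\label{eq:sampling}
\|F\|_2\le C_0e^{-c_0\Lambda}\|F\|_{\Hol_\rho}+e^{C_0T}\max_\Theta|F|,\qquad F\in\Hol_\rho.
\end{equation}
\end{lemma}

\begin{proof}
Let $R=R_\Theta(T)$, and let $W\subset\PP_T$ be an $R$-dimensional space satisfying \eqref{eq:W}. Choose $\xi_i\in\Theta$ and $u_i\in W$ as in \eqref{eq:fekete}, with $K=\Theta$. Since $R\le n\le e^T$,
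\begin{equation}\label{eq:lagrange}
\sum_{i=1}^R\|u_i\|_{\Hol_\rho}\le R\,\rho^Te^T\sqrt n\le(e^3\rho)^T.
\end{equation}
Pick $x^{(i)}\in\TT^d$ with $\Phi(x^{(i)})=\xi_i$, and put $Z=\{x^{(i)}\}_{i=1}^R$. The complex span $\mathcal F$ of the functions $u_i\circ\Phi$ has dimension $R$, and each $H\in\mathcal F$ equals $\sum_iH(x^{(i)})\,u_i\circ\Phi$. By \eqref{eq:extend} and \eqref{eq:lagrange}, $\mathcal F$ satisfies \eqref{eq:control} with $T$ replaced by $C(d,\rho)T$.

Write $F=F_0+F_1$, where $F_1=\sum_iF(\xi_i)u_i$. Then $G=F_0\circ\Phi$ vanishes on $Z$. If $F_0\ne0$, Lemma~\ref{lem:dim} gives $R\lesssim kT^{d-1}$, that is, $k\ge c_0\Lambda$. By \eqref{eq:extend},
\[
\|F_0\|_2\le\max_{\TT^d}|G|\le e^{1-c_0\Lambda}\sup_{\Omega_\tau}|G|\lesssim e^{-c_0\Lambda}\big(\|F\|_{\Hol_\rho}+\|F_1\|_{\Hol_\rho}\big).
\]
This also holds if $F_0=0$. Finally, $\|F_1\|_2\le\|F_1\|_{\Hol_\rho}\le(e^3\rho)^T\max_\Theta|F|$ by \eqref{eq:lagrange}. Adding the two estimates proves \eqref{eq:sampling}.
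\end{proof}

\subsection{Proofs of the rate bounds and the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
\textbf{Part 1.} The coefficients are obtained by regularized least squares in $\mathcal X=\Hol_{\rho_1}$. Let $c_0,C_0$ be the constants of Lemma~\ref{lem:sampling} for $\rho_1$, and set
\[
L=\frac{c_0\Lambda}{2\beta},\qquad\gamma=e^{-c_0\Lambda-C_0T},\qquad P=\sum_{m\le L}\Pi_mf\in\PP_L^\sigma.
\]
Let $a\in\RR^n$ be the unique minimizer of $\|P-S_\Theta a\|_{\mathcal X}^2+\gamma^2|a|^2$. It depends linearly on $f$, and does not depend on $r$, $s$ or $\rho_0$. Put $u=P-S_\Theta a$. The normal equations are $\langle u,\sigma(\theta_j\cdot\circ)\rangle_{\mathcal X}=\gamma^2a_j$ for $1\le j\le n$. Hence
\begin{equation}\label{eq:J}
\mathcal J^2:=\|u\|_{\mathcal X}^2+\gamma^2|a|^2=\langle u,P\rangle_{\mathcal X}.
\end{equation}

By \eqref{eq:FH}, the function $F(\theta)=\langle u,\sigma(\theta\cdot\circ)\rangle_{\mathcal X}$ has the components $\Pi_mF=\rho_1^{2m}\widehat\sigma(m)\Pi_mu$. Thus $\|F\|_{\mathcal X}\lesssim\|u\|_{\mathcal X}\le\mathcal J$ by \eqref{eq:upperdecay}. The normal equations give $\max_\Theta|F|\le\gamma^2|a|\le\gamma\mathcal J$. Lemma~\ref{lem:sampling} and the choice of $\gamma$ now yield
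\[
\|F\|_2\lesssim e^{-c_0\Lambda}\mathcal J.
\]
On the other hand, by \eqref{eq:J} and \eqref{eq:A},
\[
\mathcal J^2=\sum_{m\in E_\sigma,\ m\le L}\widehat\sigma(m)^{-1}\langle\Pi_mF,\Pi_mP\rangle\le e^{\beta(L+1)}\|F\|_2\|P\|_2.
\]
Since $\beta L=c_0\Lambda/2$, we conclude that
\begin{equation}\label{eq:Jbound}
\mathcal J\lesssim e^{-c_0\Lambda/2}\|f\|_2.
\end{equation}

We have $\|a\|_*\le\sqrt n\,\gamma^{-1}\mathcal J$, where $n\le e^T$ and $\Lambda\lesssim T$ by \eqref{eq:ranktrivial}. This proves \eqref{eq:coef}. Since $\|u\|_{\cH^s}\lesssim\|u\|_{\mathcal X}$, \eqref{eq:Jbound} also gives
\[
\|f-S_\Theta a\|_{\cH^s}\lesssim\|f-P\|_{\cH^s}+e^{-c_0\Lambda/2}\|f\|_2.
\]
The first term on the right is at most $(1+L)^{-(r-s)}\|f\|_{\cH^r}$, and at most a constant times $\rho_0^{-L/2}\|f\|_{\Hol_{\rho_0}}$. This proves \eqref{eq:sob} and \eqref{eq:ana}.

\textbf{Part 2.} Let $C_2\ge1$ be a constant to be chosen, and put $T'=C_2T$, $V=V_{T'}(\Theta)$ and $R=R_\Theta(T')$. The other constants in this part do not depend on $C_2$.

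By the singular value decomposition, $V^\top a$ lies within distance $e^{-T'}|a|$ of an $R$-dimensional space that does not depend on $a$. For $m\le T'$, the harmonic coefficients of $S_\Theta a$ are $\widehat\sigma(m)(V^\top a)_{m,\ell}$, and $(m+1)^s\widehat\sigma(m)$ is bounded. By \eqref{eq:FH} and \eqref{eq:upperdecay}, the part of $S_\Theta a$ of degree greater than $T'$ has $\cH^s$ norm $\lesssim\rho_1^{-T'}\sum_j|a_j|$. Since $\rho_1\le e$, there is therefore a space $\mathcal U\subset\PP_{T'}$ with $\dim\mathcal U\le R$ and
\[
\dist_{\cH^s}(S_\Theta a,\mathcal U)\le C\rho_1^{-T'}\|a\|_*,\qquad a\in\RR^n.
\]

Take $L$ as in \eqref{eq:count}. Then $L+1\lesssim R^{1/d}$, and so $L+1\le C'T'$ by \eqref{eq:ranktrivial}. There is $f\in\PP_L^\sigma$ with $\|f\|_{\cH^r}=1$ that is orthogonal to $\mathcal U$ in $\cH^s$. For $\|a\|_*\le e^T$,
\[
\|f-S_\Theta a\|_{\cH^s}\ge\|f\|_{\cH^s}-Ce^T\rho_1^{-T'}\ge(L+1)^{-(r-s)}-Ce^T\rho_1^{-C_2T}.
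\]
Choose $C_2$ so large that $2Ce^T\rho_1^{-C_2T}\le(C'C_2T)^{-(r-s)}$ for all $T\ge1$. The right side above is then at least $\frac12(L+1)^{-(r-s)}\gtrsim R^{-(r-s)/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Each statement remains true when $C$ is increased. We take $C\ge d$, so that $T=Cn^{1/d}$ satisfies $T\ge\max\{1,\log n\}$.

(c)$\Rightarrow$(b). Here $\Lambda\gtrsim n^{1/d}$, and we apply the first part of Theorem~\ref{thm:bounds}.

(b)$\Rightarrow$(a). This follows from $\|f\|_2\le\|f\|_{\cH^r}$.

(a)$\Rightarrow$(c). Since $s<r$, comparing (a) with \eqref{eq:lower} gives $R_{\Theta_n}(C_2Cn^{1/d})\gtrsim n$. To prove \eqref{eq:A}, let $m\in E_\sigma$ and $f=(m+1)^{-r}Y_{m,1}$. Take $n=k^d(m+1)^d$ with a large integer $k$ independent of $m$. By (a), there is $a$ with
\[
\|a\|_*\le e^{Ck(m+1)},\qquad\|f-S_{\Theta_n}a\|_{\cH^s}\le\tfrac12(m+1)^{-(r-s)}.
\]
Projecting onto $\YY_m$ and using \eqref{eq:FH}, we obtain
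\[
\tfrac12(m+1)^{-r}\le\|\Pi_mS_{\Theta_n}a\|_2\le|\widehat\sigma(m)|\,N(m)^{\frac12}e^{Ck(m+1)},
\]
which implies \eqref{eq:A}.

It remains to show that the conditions on $\Theta_n$ in (c) and (d) are equivalent. This step does not involve $\sigma$. If the inequality in (d) holds, with $C\ge c$, then $W=\PP_{cn^{1/d}}$ satisfies \eqref{eq:W} and has dimension $\gtrsim n$. Conversely, the rank condition gives $\Lambda\gtrsim n^{1/d}$. Lemma~\ref{lem:sampling} with $\rho=e$ yields, for $P\in\PP_{c_0\Lambda/2}$,
\[
\|P\|_2\le C_0e^{-c_0\Lambda/2}\|P\|_2+e^{C_0T}\max_{\Theta_n}|P|.
\]
For $n\ge n_0$ the first term on the right can be absorbed, and we obtain the inequality in (d). After decreasing $c$, the space $\PP_{cn^{1/d}}$ consists of constants for $n<n_0$, and the inequality is then trivial.
\end{proof}

\subsection{Proofs of the geometric corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
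Take $T=C_d/q$ in Lemma~\ref{lem:seprank}. Then $\Lambda\simeq nq^{d-1}$, and Theorem~\ref{thm:bounds} gives the upper bound in \eqref{eq:sep}. The statement on admissibility follows from the same lemma and the monotonicity of $R_\Theta(T)$ in $\Theta$.

For the lower bound, suppose that a nonzero $P\in\PP_L^\sigma$ vanishes on $\Theta$, and put
\[
f=\sum_{m\in E_\sigma}(m+1)^{-2s}\widehat\sigma(m)^{-1}\Pi_mP.
\]
By \eqref{eq:FH}, $\langle f,\sigma(\theta_j\cdot\circ)\rangle_{\cH^s}=P(\theta_j)=0$ for all $j$. Hence
\[
\cE_{r,s}(\Theta,\infty)\ge\|f\|_{\cH^s}/\|f\|_{\cH^r}\ge(L+1)^{-(r-s)}.
\]
It thus suffices to find a $q$-separated set of $n$ points and such a $P$ with $L+1\lesssim1+nq^{d-1}$. There is $c_*=c_*(d)>0$ such that every parallel $\{\eta\in\SS^d:\eta_{d+1}=t\}$ with $0\le t\le\frac12$ contains a $q$-separated set of at least $c_*q^{1-d}$ points.

\textbf{Case 1:} $nq^d\le c_*/2$. Put $k=\lceil nq^{d-1}/c_*\rceil$, so that $(k-1)q\le\frac12$. The parallels at heights $0,q,\dots,(k-1)q$ together contain a $q$-separated set $\Theta$ of $n$ points. By Assumption~\ref{ass:dens}, $\#(E_\sigma\cap[0,L])>k$ for some $L\lesssim k$. Some nontrivial combination $P$ of the zonal harmonics $p_m(\eta_{d+1})$, $m\in E_\sigma\cap[0,L]$, then vanishes on all $k$ parallels.

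\textbf{Case 2:} $nq^d>c_*/2$. Now $n^{1/d}\lesssim nq^{d-1}$. Let $\Theta$ be any $q$-separated set of $n$ points. By \eqref{eq:count}, a nonzero $P\in\PP_L^\sigma$ with $L+1\lesssim n^{1/d}$ vanishes on $\Theta$.
\end{proof}

In particular, neither side of \eqref{eq:introbounds} can be improved in general. The sets just constructed attain the upper bound with $T\simeq1/q$, and quasi-uniform sets attain the lower bound for all $T\ge Cn^{1/d}$.

\begin{proof}[Proof of Corollary~\ref{cor:thin}]
We have shown that admissibility is equivalent to the inequality in Theorem~\ref{thm:iff}(d). If this inequality holds with $\Theta_n\subset K$, the choice $n=\lceil(L/c)^d\rceil$ gives \eqref{eq:BW} for $L\ge1$. The case $L=0$ is trivial.

Conversely, assume \eqref{eq:BW}, which forces $K$ to be infinite. Let $L$ be the largest integer with $\dim\PP_L\le n$, so that $L+1\simeq n^{1/d}$. Take Fekete points for $\PP_L$ in $K$, and add further points of $K$ to obtain a set $\Theta_n$ of $n$ points. By \eqref{eq:fekete}, $\|P\|_2\le nB^L\max_{\Theta_n}|P|$ on $\PP_L$. So $(\Theta_n)$ is admissible.

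For the example, let $K_0\subset[0,1]$ be the symmetric Cantor set whose $j$th generation consists of $2^j$ intervals of length $l_j=4^{-j^2}$. Since $2^{jd}l_j^\varepsilon\to0$ for every $\varepsilon>0$, the set $K=\Phi(K_0^d)$ has Hausdorff dimension zero. Since $\sum_j2^{-j}\log(1/l_j)<\infty$, the set $K_0$ has positive logarithmic capacity \cite[Section~5.3]{Ransford}, and so does its bi-Lipschitz image $e^{iK_0}$. Bernstein's lemma \cite[Theorem~5.5.7]{Ransford} then gives a constant $B_0$ such that $\max_\TT|g|\le B_0^L\max_{K_0}|g|$ for all trigonometric polynomials $g$ of degree at most $L$. Applying this to $P\circ\Phi$ in each variable proves \eqref{eq:BW} with $B=B_0^d$.
\end{proof}

\subsection{Proofs of the results on biases and saturation}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
As in \cite{LMX}, we isolate the two nearest poles by a contour deformation. Put $\lambda=\frac{d-1}2$, and write $z\in\CC\setminus[-1,1]$ as $z=\frac12(\zeta+\zeta^{-1})$ with $|\zeta|>1$. The $m$th ultraspherical coefficient of $t\mapsto(z-t)^{-1}$ is
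\begin{equation}\label{eq:Q}
Q_m(z)=\kappa_m\zeta^{-m-1}h_m(\zeta),\qquad h_m(\zeta)=\sum_{k=0}^\infty\frac{(m+1)_k}{(m+1+\lambda)_k}\frac{(1-\lambda)_k}{k!}\zeta^{-2k},
\end{equation}
where $\kappa_m\simeq(m+1)^{-\lambda}$ and $(\cdot)_k$ is the rising factorial. For $d\ge2$, this is the contour formula of \cite{CI} and \cite[Theorem~3.2]{Wang}, normalized as in \cite[Lemma~2]{LMX} and applied to the Cauchy kernel. For $d=1$ it is the Chebyshev series of that kernel, with $\kappa_m=2$. By dominated convergence, $h_m$ tends to $h(\zeta)=(1-\zeta^{-2})^{\lambda-1}\ne0$ locally uniformly in $|\zeta|>1$.

The poles of $\sigma_b$ are $w^{-1}(-b+i\pi(k+\frac12))$, $k\in\mathbb Z$, each with residue $1/w$. The smallest value of $|\zeta|$ among them is taken only at $z(b)=w^{-1}(-b+\frac{i\pi}2)$ and its conjugate. Write $\zeta(b)=e^{\omega(b)}$ and $\varphi(b)=\im\omega(b)\in(0,\pi)$. From $\cosh\omega(b)=z(b)$ we get $\omega'=-1/(w\sinh\omega)$. Since $\im\sinh\omega>0$, it follows that $\varphi'>0$ on $\RR$.

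Fix $b_0\in\RR$. There are a compact interval $I$ with $b_0$ in its interior and an ellipse $\Gamma=\{|\zeta|=\varrho\}$ such that, for all $b\in I$, the poles $z(b)$ and $\overline{z(b)}$ lie strictly inside $\Gamma$ and all others lie strictly outside. Apply the residue theorem to $\sigma_b(z)/(z-t)$ and take coefficients in $t$. This gives
\[
\widehat{\sigma_b}(m)=-\frac2w\re Q_m(z(b))+\frac1{2\pi i}\oint_\Gamma\sigma_b(z)Q_m(z)\,dz.
\]
The integral and its derivative in $b$ are $O(\kappa_m\varrho^{-m})$, and $\max_I|\zeta(b)|<\varrho$. Write $h(\zeta(b))=A(b)e^{i\psi(b)}$ with smooth real functions $A>0$ and $\psi$, and define
\[
g_m(b)=-\frac{w|\zeta(b)|^{m+1}}{2\kappa_m}\widehat{\sigma_b}(m),\qquad\vartheta_m(b)=(m+1)\varphi(b)-\psi(b).
\]
By \eqref{eq:Q}, uniformly on $I$ as $m\to\infty$,
\begin{equation}\label{eq:gm}
g_m=A\cos\vartheta_m+o(1),\qquad m^{-1}g_m'=-A\varphi'\sin\vartheta_m+o(1),\qquad m^{-1}\vartheta_m'=\varphi'+o(1).
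\end{equation}

We also need that each function $b\mapsto\widehat{\sigma_b}(m)$ has only isolated zeros. By Rodrigues' formula, it is a nonzero multiple of
\[
\int_{-1}^1\tanh^{(m)}(wt+b)\,(1-t^2)^{m+\frac{d-2}2}\,dt.
\]
This is real analytic in $b$. It is nonzero for large $b$, because $\tanh^{(m)}$ is a nonzero polynomial in $\tanh$ and so has constant sign near $+\infty$.

\textbf{Part 1.} Let $m$ be large. By \eqref{eq:gm}, the set $\{b\in I:|\cos\vartheta_m(b)|\le\frac12\}$ consists of $O(m)$ intervals. On these intervals $|g_m'|\gtrsim m$, and elsewhere in $I$ we have $|g_m|\gtrsim1$. So $\{b\in I:|g_m(b)|\le e^{-m}\}$ is covered by $O(m)$ intervals of length $O(e^{-m})$. Since $\sum_mme^{-\varepsilon m}<\infty$ for every $\varepsilon>0$, the points that lie in infinitely many of these sets form a set of Hausdorff dimension zero.

Cover $\RR$ by countably many intervals $I$ and discard these exceptional sets. Discard also the countably many $b$ at which some $\widehat{\sigma_b}(m)$ vanishes or $\varphi(b)/\pi$ is rational. For each remaining $b$ we have $E_{\sigma_b}=\NN_0$ and $|g_m(b)|>e^{-m}$ for all large $m$. This gives \eqref{eq:A}.

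If \eqref{eq:twosided} held, then $|g_{m+1}(b)|\simeq|g_m(b)|$. But $\varphi(b)/\pi$ is irrational, so $\cos\vartheta_m(b)\to0$ along a subsequence. Along it, $g_m(b)\to0$ and $|g_{m+1}(b)|\to A(b)\sin\varphi(b)>0$, a contradiction. The assertion about \eqref{eq:goal} follows from Theorem~\ref{thm:iff}.

\textbf{Part 2.} By \eqref{eq:gm}, every nonempty open interval contains a zero of $b\mapsto\widehat{\sigma_b}(m)$ for all large $m$. These zeros are isolated. Hence the open sets
\[
\bigcup_{m\ge k}\big\{b\in\RR:0<|\widehat{\sigma_b}(m)|<e^{-m^2}\big\},\qquad k\in\NN,
\]
are dense. Their intersection is a dense $G_\delta$ by Baire's theorem, and \eqref{eq:A} fails on it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
As in the classical lower bound for the size of a cubature formula, we test against squares of polynomials that vanish at the nodes. Since $\rho_0>\rho$, the function
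\[
g=\sum_{m\in E}\widehat\sigma(m)^{-1}\Pi_mf
\]
belongs to $\Hol_{\rho'}$ for some $\rho'>1$. It is not identically zero, and $g\circ\Phi$ is real analytic. Thus $g\ne0$ almost everywhere.

Fix $0<\delta<1$. Choose $t>0$ such that $\{|g|<t\}$ has measure at most $\delta/2$. Then choose a partial sum $g_J=\sum_{m\le J}\Pi_mg$ with $\|g\|_2\|g-g_J\|_2\le t^2\delta/4$. These choices do not depend on $n$.

Let $f_n=\sum_{j=1}^na_j\sigma(\theta_j\cdot\circ)$ be arbitrary, and put $L=\lceil(d!\,n/(1-\delta))^{1/d}\rceil$. The homogeneous polynomials of degree $L$ restrict to the space $\YY_L\oplus\YY_{L-2}\oplus\cdots$, of dimension $D=\binom{L+d}d\ge n/(1-\delta)$. Those that vanish at all $\theta_j$ form a subspace of dimension at least $\delta D$. Let $\{P_i\}$ be an orthonormal basis of this subspace, and set
\[
v=D^{-1}\sum_iP_i^2.
\]
Then $v\in\PP_{2L}$ is even, vanishes at all $\theta_j$, and has mean at least $\delta$. The addition formula gives $0\le v\le1$. The integral of $v$ over $\{|g|\ge t\}$ is therefore at least $\delta/2$. It follows that $Q=g_Jv\in\PP_{2L+J}$ satisfies
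\[
\langle g,Q\rangle\ge\langle g,gv\rangle-\|g\|_2\|g-g_J\|_2\ge\frac{t^2\delta}4,\qquad\|Q\|_2\le\|g\|_2.
\]

By parity, $Q$ has components only in degrees $m\in E$. Put $u=\sum_{m\in E}\widehat\sigma(m)^{-1}\Pi_mQ$. By \eqref{eq:FH},
\[
\langle f_n,u\rangle=\sum_ja_jQ(\theta_j)=0,\qquad\langle f,u\rangle=\langle g,Q\rangle.
\]
Also $\|u\|_2\le C(\sigma,d,\delta)(\rho+\delta)^{2L+J}\|g\|_2$. Hence
\[
\|f-f_n\|_2\ge\frac{\langle f-f_n,u\rangle}{\|u\|_2}\ge c\,(\rho+\delta)^{-2L},
\]
where $c>0$ depends on $f$ and $\delta$ but not on $n$ or $f_n$. Letting $n\to\infty$ and then $\delta\to0$ proves \eqref{eq:sat}.

In the case of equality, $g$ is a trigonometric polynomial of some degree $J$, and $f$ is the mean of $g(\theta)\sigma(\theta\cdot\circ)$ over $\theta\in\SS^1$. Replace this mean by the mean over $2n$ equally spaced points. Since $\sigma$ is even or odd, antipodal points give the same neuron up to sign, so the result $f_n$ lies in $\Sigma_n^\sigma(\SS^1)$. The rule is exact in degrees below $2n$, so $\Pi_mf_n=\Pi_mf$ for $m<2n-J$. For $n>J$, \eqref{eq:FH} gives
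\[
\|f-f_n\|_2\le\sqrt2\,\|g\|_\infty\sum_{m\ge2n-J}|\widehat\sigma(m)|=\rho^{-2n+o(n)}.\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:concl}

For analytic activations whose spectrum has positive lower density, the sharp Sobolev rate with coefficients of size $e^{Cn^{1/d}}$ is governed by two independent conditions. The nonzero ultraspherical coefficients must not decay faster than exponentially, and the numerical rank of the directions at degree $Cn^{1/d}$ must be proportional to $n$. Quasi-uniformity and the two-sided decay law of \cite{LMX} are special cases. Covering becomes unnecessary because an analytic function that is small on a set of large numerical rank is small on the whole sphere.

Three questions are not settled here. For $d\ge2$ and directions that are not admissible, the two sides of \eqref{eq:introbounds} may differ, and we have not found the exact order of the error for each individual configuration. For $d\ge2$ we also do not characterize the directions that give the sharp rate with unrestricted coefficients. Finally, the constant $2(d!)^{1/d}$ in the saturation bound \eqref{eq:sat} is shown to be optimal only on the circle.

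\begin{thebibliography}{99}

\bibitem{BL} E.~Bombieri and S.~Lang. Analytic subgroups of group varieties. \emph{Invent. Math.}, 11:1--14, 1970.

\bibitem{CI} M.~J. Cantero and A.~Iserles. On rapid computation of expansions in ultraspherical polynomials. \emph{SIAM J. Numer. Anal.}, 50:307--327, 2012.

\bibitem{DaiXu} F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

\bibitem{Demailly} J.-P. Demailly. \emph{Complex Analytic and Differential Geometry}. Institut Fourier, Grenoble, 2012.

\bibitem{FuWang} Z.~Fu and Y.~Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797, 2026.

\bibitem{Hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.

\bibitem{JSW} K.~Jetter, J.~St\"ockler, and J.~D. Ward. Error estimates for scattered data interpolation on spheres. \emph{Math. Comp.}, 68:733--747, 1999.

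\bibitem{Josefson} B.~Josefson. On the equivalence between locally polar and globally polar sets for plurisubharmonic functions on $\CC^n$. \emph{Ark. Mat.}, 16:109--115, 1978.

\bibitem{LMX} J.~Li, T.~Mao, and J.~Xu. Sharp approximation on the sphere by linearized shallow networks with analytic activations. arXiv:2609.26276, 2026.

\bibitem{LMXdomain} J.~Li, T.~Mao, and J.~Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520, 2026.

\bibitem{Li} P.~Li. Harmonic sections of polynomial growth. \emph{Math. Res. Lett.}, 4:35--44, 1997.

\bibitem{LiuMaoXu} X.~Liu, T.~Mao, and J.~Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.

\bibitem{LMSX} Y.~Liu, T.~Mao, J.~W. Siegel, and J.~Xu. Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere. arXiv:2611.00656, 2026.

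\bibitem{Mhaskar} H.~N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.}, 8:164--177, 1996.

\bibitem{MNW} H.~N. Mhaskar, F.~J. Narcowich, and J.~D. Ward. Approximation properties of zonal function networks using scattered data on the sphere. \emph{Adv. Comput. Math.}, 11:121--137, 1999.

\bibitem{Pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.}, 8:143--195, 1999.

\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Skoda} H.~Skoda. Prolongement des courants, positifs, ferm\'es de masse finie. \emph{Invent. Math.}, 66:361--376, 1982.

\bibitem{Waldschmidt} M.~Waldschmidt. \emph{Nombres transcendants et groupes alg\'ebriques}. Ast\'erisque 69--70, 1979.

\bibitem{Wang} H.~Wang. On the optimal estimates and comparison of Gegenbauer expansion coefficients. \emph{SIAM J. Numer. Anal.}, 54:1557--1581, 2016.

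\bibitem{Yomdin} Y.~Yomdin. Remez-type inequality for discrete sets. \emph{Israel J. Math.}, 186:45--60, 2011.

\end{thebibliography}

\end{document}
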